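# Time-uniform convergence of kernel-based collocation methods for Zakai equations on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study explicit kernel-based collocation for uniformly parabolic Zakai equations with smooth coefficients on the torus, allowing correlated noise. For Matérn and suitable Wendland kernels, scattered points, and a parabolic restriction on the time step, the normalized numerical solution approximates the optimal filter uniformly on the infinite time horizon. Its error, truncated at one, has mean $O((\Delta t)^{1/2}+(\Delta x)^{s-1})$, where $s$ is the Sobolev order of the kernel. The mean error of the log-likelihood per unit time has the same order. The scheme need not preserve positivity, and no observability condition is imposed. The proof gives a general criterion under which a linear scheme that is accurate over one unit of time is accurate at all times.

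## 1. Introduction

The subject of this paper is the long-time accuracy of numerical solutions of the Zakai equation
$$du(t,x)=L_0u(t,x)\,dt+\sum_{k=1}^mL_ku(t,x)\,dW_k(t),\qquad t\ge0,\quad u(0,\cdot)=u_0,\tag{1.1}$$
on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, where
$$L_0f=\frac12\sum_{i,j}\partial_i\partial_j(a_{ij}f)+\sum_i\partial_i(b_if),\qquad L_kf=\beta_kf+\sum_i\partial_i(\gamma_{ik}f).$$
If $W$ is the observation of a hidden diffusion, then $\int u(t,x)dx$ is the likelihood of the data, and $\pi(t)=u(t)/\int u(t,x)dx$ is the density of the optimal filter [2, 27].

Error estimates on a fixed interval $[0,T]$ are available for many discretizations of (1.1). Examples are the Galerkin method (Frey et al. [13]), chaos expansions (Lototsky [23]), and finite differences with tensor compression (Meng et al. [24]). Nakano [25] proposed the meshfree scheme
$$u^h(t_{i+1})=u^h(t_i)+\sum_{k=0}^mL_kI(u^h(t_i))\,\big(W_k(t_{i+1})-W_k(t_i)\big),\qquad u^h(0)=u_0,\tag{1.2}$$
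where $W_0(t)=t$ and $I$ is kernel interpolation on a finite set $\Gamma$. The corrected version of [25] bounds its mean-square error by a consistency term times $\exp(T\kappa_h)$, with $\kappa_h$ depending on the discretization.

A filter, however, runs for as long as data arrive. What matters in its use is whether one fixed discretization remains accurate at all times. We show that it does. Let $\pi^h$ be $I(u^h)$ divided by its integral. Under the law of the observations, Theorem 3.2 gives
$$\sup_{i\ge0}\ \mathbb E_*\Big[1\wedge\max_x|\pi^h(t_i,x)-\pi(t_i,x)|\Big]\le C\big((\Delta t)^{1/2}+(\Delta x)^{s-1}\big).\tag{1.3}$$
Here $\Delta x$ is the fill distance of $\Gamma$, the kernel satisfies Assumption 2.3, and $\Delta t$ is at most a small multiple of the squared separation distance. Unlike [25], we assume that the state space is compact and that $a-\gamma\gamma^{\mathsf T}$ is positive definite. The theorem also treats higher moments, misspecified data, and the log-likelihood.

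The difficulty is that (1.2) is not positive. A large observation increment can produce a signed function with nearly vanishing integral, and stability of the exact filter says nothing about recovery from such a state. We use a different property: the scheme remains stable when the noise is slightly amplified. This makes its solution operator an analytic function of the observations, uniformly in the discretization, and analytic functions are rarely very small. An induction on time scales then shows that the numerical filter forgets its past. Theorem 3.4 states the result of this argument for general linear schemes.

**Relation to earlier work.** Exponential stability of the exact filter on compact spaces goes back to Atar and Zeitouni [1]. Long-time approximation results include [6, 9, 11, 21] and, more recently, Cohen and Fausti [8] and Del Moral and Gerber [10]. In all of these the approximate filter is a probability measure. We know of no earlier time-uniform error bound for a discretization of (1.1) without positivity.

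The question is one of stability of the leading direction of a random operator product, and Kifer [20] showed that this can fail. Classical sufficient conditions are irreducibility-type hypotheses [15] or nondegenerate noise added to the operators [14]. We assume neither. Our induction borrows the multiscale scheme of von Dreifus and Klein [12], the avalanche principle of Goldstein and Schlag [16], and the use of Cartan's estimate by Bourgain et al. [5]. The Galerkin interpretation of collocation and estimates above the native space, which we use on one unit of time, appear in Hangelbroek et al. [17].

Section 2 collects the facts needed about (1.1) and about interpolation. Section 3 states and proves the theorems. Section 4 shows by examples that neither the truncation in (1.3) nor the analyticity hypothesis can be omitted.

## 2. Preliminaries

### 2.1. Notation

Put $\langle\xi\rangle=(1+4\pi^2|\xi|^2)^{1/2}$, and let $H^\nu$ be the real Sobolev space on $\mathbb T^d$ with Fourier weight $\langle\xi\rangle^{2\nu}$. The positive constants $c,C$ do not depend on time or on the discretization.

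Let $\mu$ be Wiener measure on $C([0,1];\mathbb R^m)$. We cut $W$ into the paths $\omega_j=W(j-1+\cdot)-W(j-1)$, $j\ge1$. For $0<\rho<1$, the Ornstein–Uhlenbeck operator is
$$T_\rho G(\omega)=\int G\big(\rho\omega+\sqrt{1-\rho^2}\,\omega'\big)\,\mu(d\omega').$$
It multiplies the $n$th Wiener chaos by $\rho^n$. We use the same notation for the product measures $\mu^k$.

For a compact operator $B$ on a Hilbert space, $\|B\|$ is the operator norm, $\sigma_2(B)$ is the second singular value, and $\mathsf e(B)$ is a leading left singular vector. Recall that $\sigma_2(B)$ is the distance from $B$ to the operators of rank at most one, and that $\|B\|\sigma_2(B)$ is submultiplicative. The sine $\sin(f,g)$ of the angle between two lines is a metric, and
$$\sin(Bf,\mathsf e(B))\le\sigma_2(B)\|f\|/\|Bf\|.\tag{2.1}$$

### 2.2. Zakai equations

**Assumption 2.1.** The functions $a,b,\beta,\gamma,u_0$ are smooth on $\mathbb T^d$, and $u_0$ is a probability density. The symmetric matrix $a-\gamma\gamma^{\mathsf T}$ is positive definite everywhere.

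Define
$$p_*=\sup\{p:\ a-p\gamma\gamma^{\mathsf T}\text{ is positive definite everywhere}\}\in(1,\infty].$$
Thus $p_*^{-1/2}$ is the maximal correlation between the signal noise and the observation noise. If $1<r<\sqrt{p_*}$, replacing $(\beta,\gamma)$ by $(r\beta,r\gamma)$ preserves Assumption 2.1. We mark the objects of this amplified equation by a superscript $(r)$.

Under $\mathbb P$, with expectation $\mathbb E$, the process $W$ is a Wiener process. Let $U(t)$ be the solution operator of (1.1). We use the following facts from the standard theory [27]. The operator $U(t)$ preserves nonnegativity. For $\nu\in\mathbb R$, $q\ge2$, an integer $n\ge0$, and a Hilbert–Schmidt operator $F$ from a separable Hilbert space $\mathcal K$ to $H^\nu$,
$$\mathbb E\|U(t)F\|^q_{HS(\mathcal K,H^{\nu+2n})}\le Ct^{-nq}\|F\|^q_{HS(\mathcal K,H^\nu)},\qquad0<t\le1.\tag{2.2}$$
This is the usual energy estimate, with squared norms summed over the columns of $F$, applied successively to $u,tu,t^2u,\dots$. It also holds when the $L_k$ are replaced by their formal adjoints.

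Since the embedding $H^{\nu+d}\subset H^\nu$ is Hilbert–Schmidt, $U:=U(1)$ has a smooth kernel $K(x,y;\omega_1)\ge0$ whose $C^n$ norms have all moments. Its mean $\bar K>0$ is the time-one transition density of the signal in the model
$$dX=-b(X)dt+(a-\gamma\gamma^{\mathsf T})^{1/2}(X)dW'-\gamma(X)dW'',\qquad dW=\beta(X)dt+dW''.$$
Here $W',W''$ are Wiener processes, $X_0$ has density $u_0$, and the three are independent. We write $\mathbb P_*$ and $\mathbb E_*$ for this model. By the Kallianpur–Striebel formula and the Markov property, $(X_0,\dots,X_n,\omega_1,\dots,\omega_n)$ has the density
$$u_0(x_0)\prod_{j=1}^nK(x_j,x_{j-1};\omega_j)\tag{2.3}$$
with respect to Lebesgue measure times $\mu^n$.

We call a law $\mathbb Q$ of $W$ *admissible* if it is a mixture of product laws $\bigotimes_j\varphi_j\mu$ for $(\omega_j)$ such that, for each $q<\infty$, the norms $\|\varphi_j\|_{L^q(\mu)}$ are bounded uniformly in $j$ and in the component of the mixture.

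The law $\mathbb P$ is admissible. So is the law of $W$ under $\mathbb P_*$: by (2.3), conditioning on $(X_j)_{j\ge0}$ gives $\varphi_j=K(X_j,X_{j-1};\cdot)/\bar K(X_j,X_{j-1})$. Hence the observation law of any other model satisfying Assumption 2.1, with the same $m$, is admissible too.

**Lemma 2.2.** *If $0<\theta<p_*-1$, then $\mathbb E(\min_{x,y}K)^{-\theta}<\infty$.*

*Proof.* Choose $r$ with $1+\theta<r^2<p_*$. Drive the amplified equation by $r^{-1}W+\sqrt{1-r^{-2}}\,\widetilde W$, with $\widetilde W$ an independent Wiener process, and condition on $W$. The result solves (1.1). Hence $K=T_{1/r}K^{(r)}$.

Borell's reverse hypercontractive inequality [4] states that
$$\big(\mathbb E(T_\rho f)^{-\theta}\big)^{-1/\theta}\ge(\mathbb Ef^{\theta'})^{1/\theta'}\quad\text{if } f\ge0,\ \ 0<\theta'<1,\ \ \rho^2\le\frac{1-\theta'}{1+\theta}.$$
It applies with $\rho=1/r$ and $\theta'=1-(1+\theta)/r^2$. The kernel $K^{(r)}$ is continuous and nonnegative, with mean $\bar K>0$. So each point of $\mathbb T^{2d}$ has a neighborhood $O$ for which $f=\inf_OK^{(r)}$ is not almost surely zero. Since $\inf_OK\ge T_{1/r}f$, a finite covering completes the proof. $\square$

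### 2.3. Kernel-based interpolation

**Assumption 2.3.** The kernel $\Phi$ on $\mathbb T^d$ is real and even, and $c\le\langle\xi\rangle^{2s}\widehat\Phi(\xi)\le C$ on $\mathbb Z^d$ for some $s>d/2+1$. Moreover, either $\langle\xi\rangle^{2s}\widehat\Phi(\xi)$ has a limit as $|\xi|\to\infty$, or $a$ and $\gamma$ are constant.

The limit exists for periodized Matérn kernels. It also exists for the periodized Wendland kernels $\phi_{d',\tau}$ with $d'\ge d$ even and $\tau\ge1$, for which $s=\tau+(d+1)/2$; see [29, Chapter 10] and [3, Theorem 1]. For odd $d$, the kernel $\phi_{d,\tau}$ is covered when $a$ and $\gamma$ are constant.

We normalize $\widehat\Phi(0)=1$, which does not change interpolation, and set
$$(f,g)=\sum_\xi\frac{\widehat f(\xi)\overline{\widehat g(\xi)}}{\widehat\Phi(\xi)},\qquad\|f\|_\nu^2=\sum_\xi\langle\xi\rangle^{2\nu}\frac{|\widehat f(\xi)|^2}{\widehat\Phi(\xi)},\qquad\|f\|=\|f\|_0.$$
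Then $\|\cdot\|_\nu$ is an equivalent norm on $H_\nu:=H^{s+\nu}$. The space $H=H_0$ is the native space, and its norm dominates the maximum norm up to a constant. Note that $(f,1)=\int f$ and $\|1\|=1$.

Put $\mathcal N(f)=f/(f,1)$, with $\mathcal N(f)=0$ if $(f,1)=0$. If $(w,1)=1$, then $\|w\|\ge1$ and
$$1\wedge\|\mathcal N(f)-w\|\le4\|w\|\,\|f-w\|.\tag{2.4}$$
This is trivial if $\|f-w\|>1/2$. Otherwise use $\mathcal N(f)-w=[f-w-(f-w,1)w]/(f,1)$.

Let $\Gamma=\{x_1,\dots,x_N\}\subset\mathbb T^d$ have fill distance $\Delta x$, and let $d_\Gamma$ be the least distance between its points. Let $I$ be interpolation on $\Gamma$ from $\mathcal V=\operatorname{span}\{\Phi(\cdot-x_j)\}$. The next lemma is a periodic version of known estimates; compare [17, 28].

**Lemma 2.4.** *For $v\in\mathcal V$ and $g\in H_{-1}$,*
$$\|v\|_1\le Cd_\Gamma^{-1}\|v\|,\qquad(Ig,v)=(g,v),\qquad\|Ig\|\le Cd_\Gamma^{-1}\|g\|_{-1}.$$
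*In particular, $I$ is an orthogonal projection on $H$. For small $\Delta x$ there is a linear map $R:H_s\to\mathcal V$ with $\|f-Rf\|_1\le C(\Delta x)^{s-1}\|f\|_s$.*

*Proof.* Write $\delta=d_\Gamma$, $v=\sum c_j\Phi(\cdot-x_j)$, and $\widehat v=\widehat\Phi\,\widehat c$. Fix a smooth probability density $\psi$ on $\mathbb R^d$ with small support, so that $|\widehat\psi|\ge1/2$ on the unit ball. The translates of $e^{2\pi\mathrm i\xi_0\cdot x}\psi(x/\delta)$ to the points $x_j$ have disjoint supports. By Parseval's identity, $\sum_\xi|\widehat c(\xi)\widehat\psi(\delta(\xi-\xi_0))|^2$ is therefore independent of $\xi_0\in\mathbb R^d$. Thus
$$\sum_{|\xi-\xi_0|\le1/\delta}|\widehat c(\xi)|^2\le4\sum_\xi|\widehat c(\xi)\widehat\psi(\delta\xi)|^2\le C\delta^{-2s}\|v\|^2.$$
Cover $\{|\xi|>1/\delta\}$ by such balls. Since $2s-2>d$, we get $\sum_{|\xi|>1/\delta}\langle\xi\rangle^{2-2s}|\widehat c(\xi)|^2\le C\delta^{-2}\|v\|^2$. The other frequencies obey this bound trivially, which proves the first assertion. The second follows from $(g,v)=\sum c_jg(x_j)$, and the third by taking $v=Ig$.

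Let $I'$ interpolate on a set of small fill distance $\delta'$, and put $g=f-I'f$. The zeros estimate [26] gives $\|g\|_{L^2}\le C\delta'^s\|g\|$. Since $\|g\|^2=(g,f)\le C\|g\|_{L^2}\|f\|_s$, we obtain $\|g\|\le C\delta'^s\|f\|_s$.

Take a maximal $\Delta x$-separated set $\Gamma_0\subset\Gamma$, and extend it successively to maximal $2^{-n}\Delta x$-separated sets $\Gamma_n\subset\mathbb T^d$. By the first assertion, their interpolation operators satisfy $\|I_{n+1}f-I_nf\|_1\le C(2^{-n}\Delta x)^{s-1}\|f\|_s$. Summing over $n$ shows that $R=I_0$ has the required property. $\square$

**Lemma 2.5.** *Let $1<r^2<p_*$ and $\theta>0$. For $f\in H_1$ and $1\le k\le m$,*
$$2(L_0f,f)+r^2\sum_{k=1}^m\|L_kf\|^2\le-c\|f\|_1^2+C\|f\|^2,\qquad|(L_kf,f)|\le\theta\|f\|_1\|f\|+C_\theta\|f\|^2.$$
*The same inequalities hold for the adjoints $L_k^\dagger$ with respect to $(\cdot,\cdot)$.*

*Proof.* For a weight $\langle\xi\rangle^{2\nu}$ these are the classical estimates, obtained by commuting the coefficients with $(1-\Delta)^{\nu/2}$. If $a$ and $\gamma$ are constant, the principal parts commute with every Fourier multiplier, and the same proof applies to the weight $1/\widehat\Phi$.

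Otherwise $1/\widehat\Phi$ is a multiple of $\langle\xi\rangle^{2s}$ plus $o(\langle\xi\rangle^{2s})$. Outside a finite set of frequencies, the remainder contributes an arbitrarily small multiple of $\|f\|_1^2$ to the first form and of $\|f\|_1\|f\|$ to the second. The finite set contributes at most $C\|f\|^2$.

Finally, $L_k^\dagger$ is the formal adjoint conjugated by the multiplier $\widehat\Phi$. So the same argument applies to it, with the weight $\widehat\Phi$. $\square$

## 3. The collocation method on an infinite horizon

Let $t_i=i\Delta t$, where $1/\Delta t$ is an integer, and put $\Delta_iW_k=W_k(t_{i+1})-W_k(t_i)$. Applying $I$ to (1.2) gives $I(u^h(t_i))=V(t_i)u_0$, where
$$V(0)=I,\qquad V(t_{i+1})=V(t_i)+\sum_{k=0}^mIL_kV(t_i)\,\Delta_iW_k.\tag{3.1}$$
We set
$$\pi^h(t_i)=\mathcal N(V(t_i)u_0),\qquad\varepsilon_h=(\Delta t)^{1/2}+(\Delta x)^{s-1}.$$

**Assumption 3.1.** The law $\mathbb Q$ and the exponent $p$ satisfy one of the following conditions.

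(a) $\mathbb Q=\mathbb P_*$ and $0<p<\bar p:=p_*$.

(b) $\mathbb Q$ is admissible and $0<p<\bar p:=p_*-1$.

**Theorem 3.2.** *Let Assumptions 2.1, 2.3 and 3.1 hold. There are $c_0,C>0$ such that, whenever $\Delta x\le c_0$ and $\Delta t\le c_0d_\Gamma^2$,*
$$\sup_{i\ge0}\mathbb E_{\mathbb Q}\big[1\wedge\|\pi^h(t_i)-\pi(t_i)\|^p\big]\le C\varepsilon_h^p.$$
*If $p>1$, then also*
$$\mathbb E_{\mathbb Q}\bigg|\log\Big|\int I(u^h(n))\,dx\Big|-\log\int u(n)\,dx\bigg|\le Cn\varepsilon_h,\qquad n=1,2,\dots.$$

**Remark 3.3.** Under $\mathbb P_*$ some $p>1$ is always allowed, which gives (1.3) and the likelihood bound. The value $p=2$ is allowed when the maximal correlation is below $1/\sqrt2$. If $\gamma=0$, every $p$ is allowed under every admissible law. In all cases the error is $O(\varepsilon_h)$ in probability, uniformly in time.

The long-time part of the proof does not depend on the form of the scheme. For an operator $F:\mathcal K\to H_\nu$, write $|F|_\nu$ for its Hilbert–Schmidt norm and put $|F|=|F|_0$. If $V$ is an operator-valued function of one path, put $V_j=V(\omega_j)$ and $V_{i,j}=V_j\cdots V_{i+1}$, with $V_{i,i}$ the identity. Define $U_j$, $U_{i,j}$ and $K_j$ in the same way, and write $\pi_n=\pi(n)$.

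**Theorem 3.4.** *Let Assumptions 2.1, 2.3 and 3.1 hold. There is $q\in[2,\infty)$ such that, for every $\rho\in(0,1)$ and $M\ge1$, there are $\varepsilon_0,C>0$ with the following property. Let $V$ be a Hilbert–Schmidt operator on $H$, depending on one path, such that*
$$V=T_\rho G\ \text{ with }\ \mathbb E|G|^2\le M^2,\qquad\mathbb E\|V-U\|^q\le\varepsilon^q,\qquad0<\varepsilon\le\varepsilon_0.\tag{3.2}$$
*Then $v_n=V_{0,n}u_0$ satisfies $(v_n,1)\ne0$ almost surely, and*
$$\sup_{n\ge0}\mathbb E_{\mathbb Q}\big[1\wedge\|\mathcal N(v_n)-\pi_n\|^p\big]\le C\varepsilon^p.\tag{3.3}$$
*If $p>1$, then also $\mathbb E_{\mathbb Q}\big|\log|(v_n,1)|-\log(u(n),1)\big|\le Cn\varepsilon$.*

We first prove the estimates that give (3.2) for collocation, and then turn to long products.

### 3.1. One unit of time

In this subsection we work under $\mathbb P$. We fix $q\ge8$ and take $c_0$ sufficiently small, depending on $q$. Lemmas 2.4 and 2.5 extend to Hilbert–Schmidt norms and inner products by summation over columns.

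**Lemma 3.5.** *Let $e\in L^q$ be a random operator with range in $\mathcal V$, measurable at time $t_i$. Let $g_0,\dots,g_m$ be predictable, and suppose that $|g_0(t)|_{-1}$ and $|g_k(t)|$, $k\ge1$, have $L^q$ norms at most $\eta$. Put*
$$z_0=\sum_{k=0}^mIL_ke\,\Delta_iW_k,\qquad z_1=\sum_{k=0}^m\int_{t_i}^{t_{i+1}}Ig_k\,dW_k.$$
*Then*
$$\mathbb E|e+z_0+z_1|^q\le(1+C\Delta t)\mathbb E|e|^q-c\Delta t\,\mathbb E\big[|e|^{q-2}|e|_1^2\big]+C\Delta t\,\eta^q.$$

*Proof.* With $z=z_0+z_1$, Taylor's formula and Young's inequality give
$$|e+z|^q\le|e|^q+\tfrac q2|e|^{q-2}\big(2(e,z)+|z|^2\big)+C|e|^{q-4}\big((e,z)^2+|z|^4\big)+C|z|^q.$$
Fix $1<r^2<p_*$ and use $|z|^2\le r^2|z_0|^2+C|z_1|^2$. By Lemma 2.4,
$$\Delta t|e|_1^2\le Cc_0|e|^2,\qquad\Delta t|IL_0e|^2\le Cc_0|e|_1^2.$$
Let $\mathbb E_i$ be conditional expectation at time $t_i$. These bounds and Lemma 2.5 yield
$$\begin{aligned}\mathbb E_i\big[2(e,z_0)+r^2|z_0|^2\big]&\le\Delta t\big((Cc_0-c)|e|_1^2+C|e|^2\big),\\ \mathbb E_i(e,z_0)^2&\le\Delta t\,|e|^2\big(C(\theta^2+c_0)|e|_1^2+C_\theta|e|^2\big),\\ \mathbb E_i|z_0|^n&\le C(\Delta t|e|_1^2)^{n/2}\le Cc_0\Delta t\,|e|^{n-2}|e|_1^2,\qquad n=4,q.\end{aligned}$$

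Lemma 2.4 and the Burkholder inequality give $\|z_1\|_{L^q}\le C(\Delta t)^{1/2}\eta$. Hence
$$\mathbb E\big[|e|^{q-n}|z_1|^n\big]\le C\Delta t(\mathbb E|e|^q+\eta^q),\qquad n=2,4,q.$$
In the remaining term the stochastic integrals have mean zero, so
$$\mathbb E\big[|e|^{q-2}(e,z_1)\big]=\int_{t_i}^{t_{i+1}}\mathbb E\big[|e|^{q-2}(e,g_0)\big]dt\le\theta\Delta t\,\mathbb E\big[|e|^{q-2}|e|_1^2\big]+C_\theta\Delta t(\mathbb E|e|^q+\eta^q).$$
Taking $\theta$ and $c_0$ small proves the lemma. $\square$

**Lemma 3.6.** *For deterministic $F$ and grid times $t\le1$,*
$$\mathbb E|V(t)F|^q\le C|F|^q,\qquad\mathbb E|(V(t)-U(t))F|^q\le C\varepsilon_h^q|F|_{s+2}^q.\tag{3.4}$$
*Moreover, as operators on $H$, $\ \mathbb E|V(1)-U(1)|^q\le C\varepsilon_h^q$.*

*Proof.* The first bound follows from Lemma 3.5 with $g_k=0$. Next put $u(t)=U(t)F$ and $e_i=Ru(t_i)-V(t_i)F$. Then $e_{i+1}=e_i+z_0+z_1$, with $e=e_i$ and
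$$g_k(t)=(R-1)L_ku(t)+L_k\big(u(t)-u(t_i)\big)+L_k(1-R)u(t_i).$$
By Lemma 2.4 and (1.1), we may take
$$\eta=C\varepsilon_h\sup_{t_i\le t\le t_{i+1}}\big(\mathbb E|u(t)|_{s+2}^q\big)^{1/q}.\tag{3.5}$$
Since $e_0=I(R-1)F$, (2.2) and the discrete Gronwall lemma prove (3.4).

For the last assertion we estimate the low frequencies by duality. The adjoint $V(t)^\dagger$ is the scheme (3.1) for the operators $L_k^\dagger$, driven by the reversed path $W(t)-W(t-\cdot)$. The proof of (3.4) applies to that scheme. Refining the discretization with $t$ fixed shows that its exact solution operator at time $t$ is $U(t)^\dagger$. If $P_\lambda$ is the projection onto the frequencies $\langle\xi\rangle\le\lambda$, it follows that
$$\mathbb E|P_\lambda(V(t)-U(t))|^q=\mathbb E|(V(t)-U(t))^\dagger P_\lambda|^q\le C\big(\varepsilon_h\lambda^{s+2+d/2}\big)^q.\tag{3.6}$$

Now let $F$ be the identity of $H$, and put $y_i=\mathbb E|e_i|^q$ for $i\ge1$. By (2.2), the supremum in (3.5) is at most a constant times a negative power of $t_i$. We also have
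$$|e|^{q-2}|e|_1^2\ge\lambda^2\big(\tfrac12|e|^q-C|P_\lambda e|^q\big).$$
Use this in Lemma 3.5 with $\lambda^2=\Lambda/t_i$, $\Lambda\ge1$, and apply (3.6). Since $\Delta t\le1/i$, we obtain
$$y_{i+1}\le\Big(1+\frac{C-c\Lambda}i\Big)y_i+C_\Lambda\Delta t\,\varepsilon_h^q\,t_i^{-n},$$
with $n$ independent of $\Lambda$.

We have $|I|^2=N\le C(\Delta t)^{-d/2}$. So (3.4) and (2.2) bound $y_1$ by a negative power of $\Delta t$, and after enlarging $n$ we have $t_1^ny_1\le C\varepsilon_h^q$. Choose $\Lambda$ with $c\Lambda-C\ge n$. As $(1+1/i)^n(1-n/i)\le1$,
$$t_{i+1}^ny_{i+1}\le t_i^ny_i+C\Delta t\,\varepsilon_h^q.$$
Summing up to time one and adding $(1-R)U(1)$ completes the proof. $\square$

### 3.2. Long products

Analyticity enters only through the following dimension-free estimate. It plays the role that the Carbery–Wright inequality [7] plays for polynomials. Its proof uses random Gaussian circles, as in Kane [19].

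**Lemma 3.7.** *For $\rho\in(0,1)$ there is $C_\rho$, independent of $k$, with the following property. Let $F=T_\rho G$ be an operator-valued function with $\int|G|^2d\mu^k\le1$, and let $D\ge C_\rho$. If $\mu^k(\|F\|\ge e^{-D})\ge e^{-D}$, then*
$$\mu^k\big(\|F\|\le e^{-C_\rho D^2}\big)\le e^{-D}.$$

*Proof.* Let $\omega,\omega'$ be independent with law $\mu^k$, and put $f(\theta)=F(\omega\cos\theta+\omega'\sin\theta)$. The $n$th chaos of $F$ contributes a trigonometric polynomial of degree at most $n$. This is clear for polynomials in finitely many Gaussian variables, and it passes to $L^2$ limits.

Hence the Fourier coefficients of $f$ satisfy $\mathbb E|f_n|^2\le\rho^{2|n|}$. So $f$ has a version that is holomorphic in $|\operatorname{Im}\theta|<\frac12\log(1/\rho)$. It is bounded there by $Y=\sum_n\rho^{-|n|/2}|f_n|$, and $\mathbb EY\le C$.

We use Cartan's estimate [22, Lecture 11], transferred from a disc to this strip. It says that if $g$ is holomorphic and $2\pi$-periodic, $|g|\le1$, and $\max_{\mathbb R}|g|\ge e^{-4D}$ with $D\ge1$, then
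$$\big|\{\theta\in[0,2\pi]:|g(\theta)|\le e^{-t}\}\big|\le Ce^{-ct/D}.$$
If $Y\le e^{3D}$ and $\max_{\mathbb R}\|f\|\ge e^{-D}$, this applies to $g=e^{-3D}(f(\cdot)x,y)$ for suitable unit vectors $x,y$.

For each real $\theta$, the operators $f(\theta)$ and $f(\theta+\pi/2)$ are independent copies of $F$. Therefore
$$\begin{aligned}\mu^k(\|F\|\le e^{-t})\,\mu^k(\|F\|\ge e^{-D})&=\frac1{2\pi}\,\mathbb E\big|\{\theta:\|f(\theta)\|\le e^{-t},\ \|f(\theta+\tfrac\pi2)\|\ge e^{-D}\}\big|\\&\le Ce^{-3D}+Ce^{-ct/D}.\end{aligned}$$
Take $t=C_\rho D^2$ with $C_\rho$ large. $\square$

Call a compact operator $B$ *$\ell$-good* if
$$e^{-\ell^2}\le\|B\|\le e^{\ell^2},\qquad\sigma_2(B)\le e^{-\ell^{3/4}}\|B\|.$$
Call a pair $(B,B')$ *$\ell$-regular* if both operators are $\ell$-good and $\|B'B\|\ge e^{-\sqrt\ell}\|B'\|\|B\|$. We need only a simple form of the avalanche principle [16].

**Lemma 3.8.** *Let $\ell$ be large and $n\le8\ell^{15}$, and let all pairs $(B_i,B_{i+1})$ be $\ell$-regular. If $B_n\cdots B_1$ is cut into consecutive subproducts $A_1,\dots,A_\nu$, then*
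$$\|B_n\cdots B_1\|\ge e^{-2\nu\sqrt\ell}\prod_i\|A_i\|.$$

*Proof.* Normalize $\|B_i\|=1$ and write $B_i=(\cdot,w_i)\mathsf e(B_i)+E_i$, with $\|w_i\|=1$ and $\|E_i\|\le e^{-\ell^{3/4}}$. Regularity gives $\alpha_i:=|(\mathsf e(B_i),w_{i+1})|\ge e^{-\sqrt\ell}/2$.

Expand any subproduct. Each $E_i$ in a term removes at most two of the factors $\alpha_j$. So the norm of the subproduct equals the product of its internal $\alpha_j$, up to a relative error of at most
$$\big(1+4e^{2\sqrt\ell-\ell^{3/4}}\big)^n-1\le\tfrac12.$$
Comparing the whole product with the $A_i$ gives the factor $\frac12(e^{-\sqrt\ell}/2)^{\nu-1}(2/3)^\nu\ge e^{-2\nu\sqrt\ell}$. $\square$

The next lemma is the main step. Its probability estimate improves with the scale, although a fixed proportion of the individual factors may be badly behaved.

**Lemma 3.9.** *Fix $\rho\in(0,1)$, $M\ge1$ and $\alpha\ge32$. Let $\omega_j$, $j\in\mathbb Z$, be independent with laws $\varphi_j\mu$, and let $V_j=(T_\rho G_j)(\omega_j)$. Suppose that $\varphi_j$ and $|G_j|$ have $L^2(\mu)$ norms at most $M$. Consider the statement*

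*$\mathcal P(\ell)$: whenever $j-i$ and $l-j$ lie in $[\ell,2\ell]$, the pair $(V_{i,j},V_{j,l})$ is $\ell$-regular with probability at least $1-\ell^{-\alpha}$.*

*If the integer $\ell$ is sufficiently large, depending only on $\rho,M,\alpha$, then $\mathcal P(\ell)$ implies $\mathcal P(\ell')$ for all integers $\ell'\in[\ell^{16},2\ell^{16}]$.*

*Proof.* Take $i<j<l$ as in $\mathcal P(\ell')$. Divide each of $(i,j]$ and $(j,l]$ into blocks with lengths in $[\ell,2\ell]$. There are $n\le8\ell^{15}$ blocks. We identify each block with its operator product, and call two adjacent blocks a *link*. Every event discarded below has probability $o(\ell^{-16\alpha})$.

*Step 1: few links are bad.* Call a link *bad* if it is not $\ell$-regular, or if the conditional probability of its irregularity, given the paths in one of its two blocks, exceeds $1/\ell$. By Markov's inequality, a link is bad with probability at most $3\ell^{1-\alpha}$.

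Links of equal parity are independent, and among any $65$ links there are $33$ of equal parity. The probability of $65$ or more bad links is therefore at most
$$(24\ell^{16-\alpha})^{33}=o(\ell^{-16\alpha}).$$
We discard this event. Then at most $128$ blocks belong to bad links. The mean of each $\|V_k\|$ is at most $M^2$, so we may also assume that every block has norm at most $e^{\ell^2}$. This discards probability at most $nM^{4\ell}e^{-\ell^2}$.

*Step 2: the bad blocks cause little cancellation.* Fix a set $\mathcal B$ of at most $128$ blocks. Let $\Pi$ be the product of the norms of the operator products over the maximal runs of blocks outside $\mathcal B$. Let $E_{\mathcal B}$ be the event that

- each link with both blocks outside $\mathcal B$ is regular, and
- each link with exactly one block outside $\mathcal B$ is irregular with conditional probability at most $1/\ell$, given that block.

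This event depends only on the paths outside $\mathcal B$. It occurs whenever $\mathcal B$ is the set of blocks belonging to bad links.

Suppose $\mathcal B\neq\emptyset$, and freeze the outside paths at a point of $E_{\mathcal B}$. There remain $k\le256\ell$ independent paths. With conditional probability at least $1-256/\ell\ge1/2$, all links are regular. In that case Lemma 3.8 gives $\Pi>0$ and
$$\|V_{i,l}\|\ge e^{-514\sqrt\ell-128\ell^2}\,\Pi.$$

As a function of the $k$ paths, $F=V_{i,l}/(M^k\Pi)$ equals $T_\rho G$, where $G$ is obtained by replacing each unfrozen factor by the corresponding $G_j$. By submultiplicativity and independence, $\int|G|^2d\mu^k\le1$.

The conditional probability of any event is at most $M^k$ times the square root of its $\mu^k$ measure. Hence
$$\mu^k\big(\|F\|\ge e^{-\ell^3}\big)\ge\tfrac14M^{-2k}\ge e^{-\ell^3}.$$
Lemma 3.7 with $D=\ell^3$ now shows that
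$$\|V_{i,l}\|\ge e^{-C_\rho\ell^6}\,\Pi\tag{3.7}$$
outside an event of conditional probability at most $M^ke^{-\ell^3/2}$.

For $\mathcal B=\emptyset$, (3.7) is trivial. There are at most $(n+1)^{128}$ choices of $\mathcal B$. By a union bound, we may thus assume (3.7) for the actual set $\mathcal B$ of blocks belonging to bad links.

*Step 3: regularity at the new scale.* Let $\Pi_1,\Pi_2$ be the analogues of $\Pi$ for $(i,j]$ and $(j,l]$. At most one run is cut at $j$, so $\Pi\ge e^{-4\sqrt\ell}\Pi_1\Pi_2$ by Lemma 3.8. Also $\|V_{i,j}\|\le e^{128\ell^2}\Pi_1$ and $\|V_{j,l}\|\le e^{128\ell^2}\Pi_2$. With (3.7), this gives
$$\|V_{i,l}\|\ge e^{-\ell^7}\|V_{j,l}\|\|V_{i,j}\|,\qquad\|V_{i,j}\|\ge\|V_{i,l}\|/\|V_{j,l}\|\ge e^{-\ell^7}\Pi_1.$$
Since $\ell^7\le\sqrt{\ell'}$, the first inequality is the one required of the pair.

Let $n_1\in[\ell'/(2\ell),2\ell'/\ell]$ be the number of blocks in $(i,j]$, and let $\Pi'$ be the product of the norms of those outside $\mathcal B$. These blocks are good. Lemma 3.8 and submultiplicativity give
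$$\|V_{i,j}\|\ge e^{-\ell^7-2n_1\sqrt\ell}\,\Pi',\qquad\|V_{i,j}\|\,\sigma_2(V_{i,j})\le e^{256\ell^2-(n_1-128)\ell^{3/4}}(\Pi')^2.$$
Consequently,
$$\frac{\sigma_2(V_{i,j})}{\|V_{i,j}\|}\le e^{-n_1\ell^{3/4}/2}\le e^{-(\ell')^{3/4}},\qquad\big|\log\|V_{i,j}\|\big|\le\ell^7+3n_1\ell^2\le(\ell')^2.$$
Thus $V_{i,j}$ is $\ell'$-good, and the same argument applies to $V_{j,l}$. $\square$

### 3.3. Forgetting and sensitivity

Put
$$\chi_j=\max\Big\{1,\ \frac1{\min K_j},\ \max K_j,\ \max_y\|K_j(\cdot,y)\|\Big\},\qquad\tau_{i,j}=\prod_{i<k\le j}(1-\chi_k^{-2}).$$
In particular, $\|U_jf\|\le\chi_j\|f\|_{L^1}$. Under each product component of an admissible law, the $\chi_j$ are independent. By Lemma 2.2 they have a uniformly bounded moment of some positive order. Hence every positive moment of $\tau_{i,j}$ decays exponentially in $j-i$, uniformly in the component.

Let $f>0$ and $g$ be continuous. Then $U_kg(x)/U_kf(x)$ is the average of $g/f$ with respect to a probability density that is at least $\chi_k^{-2}f/\int f$ for every $x$. So each step reduces the oscillation of the ratio by the factor $1-\chi_k^{-2}$; this is a form of Hopf's inequality [18]. It follows that
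$$\Big\|U_{i,j}g-\frac{(U_{i,j}g,1)}{(U_{i,j}f,1)}U_{i,j}f\Big\|_{L^1}\le(U_{i,j}f,1)\,\tau_{i,j}\operatorname{osc}(g/f).\tag{3.8}$$

**Lemma 3.10.** *Let $\mathbb Q$ be admissible and $\alpha\ge32$. There are $\varepsilon_0,\ell_0,C$ such that, under (3.2) with any $q\geq2$, the following hold for all integers $\ell\ge\ell_0$ and $n\ge1$. Each holds with probability at least $1-C\ell^{-\alpha}$.*

(i) *If $n>\ell$, then $B=V_{n-\ell,n}$ is $\ell$-good, $v_n\ne0$, and $\sin(v_n,\mathsf e(B))\le e^{-\ell^{3/4}/2}$.*

(ii) *The masses $\zeta_n=(v_n,1)$ satisfy $\zeta_{n-1}\zeta_n\ne0$ and $\big|\log|\zeta_n/\zeta_{n-1}|\big|\le3\ell^2$.*

*Proof.* It suffices to treat one product component, with uniform constants. Fix $n'\ge1$ and put $Jf=(f,1)1$. We build the initial condition and the final integration into the product by setting
$$\bar V_1f=(f,1)V_1u_0,\qquad\bar V_j=V_j\ \ (2\le j\le n'),\qquad\bar V_j=J\ \ (j\le0\text{ or }j>n').$$
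After enlarging $M$, this sequence satisfies the hypotheses of Lemma 3.9. Define $\bar U_j$ in the same way. Its kernel obeys the bounds given by $\chi_j$, where we put $\chi_j=1$ outside $[1,n']$. Hence (3.8) holds for $\bar U$.

For $j-i\ge2$, let $z=(\bar U_{i+1,j-1}1,1)$. The kernel of $\bar U_{i,j}$ is at least $z/(\chi_{i+1}\chi_j)$, and $\|\bar U_{i,j}\|\le Cz\chi_{i+1}\chi_j$. The norm of an operator with positive kernel is at least the minimum of that kernel. If also $l-j\ge2$, we therefore have
$$\frac{\|\bar U_{i,l}\|}{\|\bar U_{j,l}\|\|\bar U_{i,j}\|}\ge\frac c{(\chi_{i+1}\chi_j\chi_{j+1}\chi_l)^2},\qquad\big|\log\|\bar U_{i,j}\|\big|\le C+\sum_{i<k\le j}\log\chi_k.$$
Using (3.8) on $(i,j-1]$ with $f=1$, and then applying $\bar U_j$, gives
$$\sigma_2(\bar U_{i,j})\le C\chi_j\tau_{i,j-1}(\bar U_{i,j-1}1,1)\le C\chi_j^2\tau_{i,j-1}\|\bar U_{i,j}\|.$$

Let both lengths lie in $[\ell,2\ell]$, with $\ell\ge\ell_0$ and $\ell_0$ large. With probability at least $1-\ell^{-\alpha}/2$, all the relevant $\chi_k$ are at most $e^{\ell^{1/4}}$, and $\tau_{i,j-1},\tau_{j,l-1}\le e^{-c\ell}$. On this event $(\bar U_{i,j},\bar U_{j,l})$ is $\ell$-regular, with a factor two to spare in every inequality.

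For $\ell\le\ell_0^{16}$, telescoping and independence bound the means of $\|\bar V_{i,j}-\bar U_{i,j}\|$ and $\|\bar V_{j,l}-\bar U_{j,l}\|$ by $C_{\ell_0}\varepsilon$. Singular values are Lipschitz in the operator norm. So for small $\varepsilon_0$ the sequence $\bar V$ satisfies $\mathcal P(\ell)$ for $\ell_0\le\ell\le\ell_0^{16}$. By Lemma 3.9, applied with $\ell=\lfloor(\ell')^{1/16}\rfloor$, it satisfies $\mathcal P(\ell')$ for every $\ell'\ge\ell_0$.

Let $1\le j\le n'$ and $\ell_\nu=2^\nu\ell$. With probability at least $1-2\ell^{-\alpha}$, the pairs $(\bar V_{j-2\ell_\nu,j-\ell_\nu},\bar V_{j-\ell_\nu,j})$ are $\ell_\nu$-regular for all $\nu\ge0$. Then (2.1) gives
$$\sin\big(\mathsf e(\bar V_{j-\ell_{\nu+1},j}),\mathsf e(\bar V_{j-\ell_\nu,j})\big)\le e^{\sqrt{\ell_\nu}-\ell_\nu^{3/4}}.$$
For $\ell_\nu\ge j$, the operator $\bar V_{j-\ell_\nu,j}$ equals $(\cdot,1)v_j$. Summing over $\nu$, we obtain $v_j\ne0$ and
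$$\sin\big(v_j,\mathsf e(\bar V_{j-\ell,j})\big)\le e^{-\ell^{3/4}/2}.\tag{3.9}$$
Taking $j=n'=n$ proves (i).

Suppose in addition that $(B,B')=(\bar V_{j-\ell,j},\bar V_{j,j+\ell})$ is $\ell$-regular. Then $\|B'\mathsf e(B)\|\ge(e^{-\sqrt\ell}-e^{-\ell^{3/4}})\|B'\|$, and (3.9) gives $\|B'v_j\|\ge e^{-2\ell^2}\|v_j\|$. The left-hand side is $|\zeta_j|$ if $n'=j$, and it is $|\zeta_{j+1}|$ if $n'=j+1$.

In the other direction, $|\zeta_j|\le\|v_j\|$ and $|\zeta_{j+1}|\le\|V_{j+1}\|\|v_j\|$. Also $\|V_{j+1}\|\le e^{\ell^2}$ outside an event of probability $Ce^{-\ell^2}$. This proves (ii) for $n\ge2$. For $n=1$, take $n'=1$ and use $\zeta_0=1$ and $\|\bar V_{0,\ell}\|=|\zeta_1|$. $\square$

To keep the full rate, we need moment bounds for the response of the exact filter to signed perturbations. Put $Q_jf=f-(f,1)\pi_j$ and
$$Z_{i,j}=(U_{i,j}\pi_i,1),\qquad S_{i,j}=\frac{\|U_{i,j}\|}{Z_{i,j}},\qquad D_{i,j}=\frac{\|Q_jU_{i,j}\|}{Z_{i,j}}.$$
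Note that $Z_{i,l}=Z_{i,j}Z_{j,l}$.

Integrating (1.1) over the torus shows that the mass of a nonnegative solution of initial mass one is a stochastic exponential with bounded integrand. Under an admissible law, given the past and the component, the Cauchy–Schwarz inequality bounds moments of a function of $\omega_j$ by Wiener moments of twice the order. Thus the variables
$$Z_{j-1,j}^{\pm1},\qquad\max_y\|K_j(\cdot,y)\|_\nu,\qquad\|\pi_j\|_\nu\le Z_{j-1,j}^{-1}\max_y\|K_j(\cdot,y)\|_\nu\tag{3.10}$$
have all moments bounded uniformly in $j$, also conditionally.

**Lemma 3.11.** *Under Assumption 3.1, for $1\le i\le j$,*
$$\mathbb E_{\mathbb Q}S_{i,j}^p\le C,\qquad\mathbb E_{\mathbb Q}D_{i,j}^p\le Ce^{-c(j-i)}.$$

*Proof.* Since $\|Q_j\|\le2\|\pi_j\|$, we may assume $j>i$. Put $Y_{i,j}=(U_{i,j}1,1)/Z_{i,j}$. Positivity and Sobolev embedding give
$$S_{i,j}\le CZ_{j-1,j}^{-1}\max_y\|K_j(\cdot,y)\|\,Y_{i,j-1},\qquad Y_{i,j}\le\frac1{\min\pi_i}\le\frac{\max K_i}{\min K_i}.$$
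In case (b), Lemma 2.2, (3.10) and Hölder's inequality prove the first bound.

In case (a) we gain one moment. By (2.3), $Y_{i,j}=\mathbb E_*[1/\pi_i(X_i)\mid\omega_1,\dots,\omega_j]$. For $1\le p<p_*$, Jensen's inequality gives
$$\mathbb E_*Y_{i,j}^p\le\mathbb E_*\int\pi_i^{1-p}dx\le\mathbb E_*\Big(\frac{\max K_i}{\min K_i}\Big)^{p-1}\le C.$$
The first bound follows as before.

Since $D_{i,j}\le2\|\pi_j\|S_{i,j}$, all moments of $D_{i,j}$ of order below $\bar p$ are bounded. Moreover, $Q_jU_j=Q_jU_jQ_{j-1}$. So (3.8) with $f=\pi_i$ gives
$$D_{i,j}\le C\chi_j^4\chi_i^2\,\tau_{i,j-1}.$$
A sufficiently small moment of the right-hand side decays exponentially. Interpolation between moments proves the second bound. $\square$

### 3.4. Proofs of the theorems

*Proof of Theorem 3.4.* Fix $p<p'<\bar p$ and put $\eta_i=\|V_i-U_i\|/Z_{i-1,i}$. For sufficiently large $q$, Lemma 3.11, (3.10) and Hölder's inequality give
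$$\mathbb E_{\mathbb Q}\big(S_{i,j}\eta_i\|\pi_k\|\big)^{p'}\le C\varepsilon^{p'},\qquad\mathbb E_{\mathbb Q}\big(D_{i,j}\eta_i\|\pi_{i-1}\|\big)^p\le C\varepsilon^pe^{-c(j-i)}.\tag{3.11}$$
Put $\kappa=(p'-p)/(3+3p')$ and $\ell=\lceil\varepsilon^{-\kappa}\rceil$. Choose $\alpha\ge\max(32,p/\kappa)$, and also $\alpha>2p/(p-1)$ if $p>1$. Take $\varepsilon_0$ so small that Lemma 3.10 applies and $\ell\ge\ell_0$. Part (ii) of that lemma, with the scale tending to infinity, shows that $\zeta_n\ne0$ almost surely.

*Step 1: the last $\ell$ units of time.* Let $n\ge1$ and $n_0=\max(n-\ell,0)$. For $n_0\le j\le n$ put $\widetilde V_j=V_{n_0,j}/Z_{n_0,j}$ and $w_j=\widetilde V_j\pi_{n_0}$. Telescoping gives
$$\widetilde V_j=\frac{U_{n_0,j}}{Z_{n_0,j}}+\sum_{n_0<i\le j}\frac{U_{i,j}}{Z_{i,j}}\,\frac{V_i-U_i}{Z_{i-1,i}}\,\widetilde V_{i-1}.\tag{3.12}$$
Let $\Sigma=\sum_{n_0<i\le j\le n}S_{i,j}\eta_i$ and $\Theta=\sum_{n_0\le j\le n}\|\pi_j\|\ge1$. By (3.11),
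$$\mathbb Q(\Sigma\Theta>1/4)\le C\ell^{3+3p'}\varepsilon^{p'}\le C\varepsilon^p.$$

We work on the event $\Sigma\Theta\le1/4$. There (3.12) gives first $\max_j\|w_j\|\le2\Theta$, and then $\|w_j-\pi_j\|\le1/2$. Hence $\|w_j\|\le2\|\pi_j\|$ and $(w_n,1)\ge1/2$. Put $w=\mathcal N(w_n)$. Applying $Q_n$ to (3.12) yields
$$\|w-\pi_n\|=\frac{\|Q_nw_n\|}{(w_n,1)}\le4\sum_{n_0<i\le n}D_{i,n}\eta_i\|\pi_{i-1}\|.$$
By (3.11), the $p$th moment of the right-hand side is at most $C\varepsilon^p$. If $n\le\ell$, then $w=\mathcal N(v_n)$, and (3.3) follows for these $n$.

*Step 2: the earlier history.* Let $n>\ell$ and $B=V_{n_0,n}$. By (3.12), $\|\widetilde V_n\|\le2\max_jS_{n_0,j}$. On the event of Lemma 3.10(i), (2.1) gives
$$\sin(w,\mathsf e(B))\le4e^{-\ell^{3/4}}\|\pi_{n_0}\|\max_{n_0\le j\le n}S_{n_0,j}.$$
By Lemma 3.11 and Markov's inequality, this is at most $e^{-\ell^{3/4}/2}$ outside an event of probability $C\ell^{-\alpha}\le C\varepsilon^p$. We then have $\sin(v_n,w)\le2e^{-\ell^{3/4}/2}$.

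Apply (2.4), with $f$ the orthogonal projection of $w$ onto $\mathbb Rv_n$. Since $\|w\|\le4\|\pi_n\|$,
$$1\wedge\|\mathcal N(v_n)-w\|\le128e^{-\ell^{3/4}/2}\|\pi_n\|^2\le C\varepsilon\|\pi_n\|^2.$$
The discarded events have total probability at most $C\varepsilon^p$. With Step 1 and (3.10), this proves (3.3).

*Step 3: the likelihood.* Let $p>1$ and $n\ge0$. Put $f=V_{n+1}\mathcal N(v_n)/Z_{n,n+1}$ and
$$\delta_n=\log|\zeta_{n+1}/\zeta_n|-\log Z_{n,n+1}=\log|(f,1)|.$$
We have
$$\|f-\pi_{n+1}\|\le Z_{n,n+1}^{-1}\|V_{n+1}\|\,\|\mathcal N(v_n)-\pi_n\|+\eta_{n+1}\|\pi_n\|.$$
Conditioning on the past and the component, and using (3.3), we get $\mathbb E_{\mathbb Q}[1\wedge\|f-\pi_{n+1}\|^p]\le C\varepsilon^p$.

On the event $\|f-\pi_{n+1}\|\le1/2$ we have $|\delta_n|\le2\|f-\pi_{n+1}\|$. Its complement has probability at most $C\varepsilon^p$. By Lemma 3.10(ii) at all scales, (3.10), and the choice of $\alpha$, the variables $\delta_n$ are bounded in $L^{p/(p-1)}$. Hölder's inequality gives $\mathbb E_{\mathbb Q}|\delta_n|\le C\varepsilon$. Summing over $n$ completes the proof. $\square$

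*Proof of Theorem 3.2.* Fix $1<r^2<p_*$ and $p<p'<\bar p$. The operator $V=V(1)$ is a product of affine functions of independent increments. Hence $V=T_{1/r}V^{(r)}$. Lemma 3.6 for the amplified equation bounds $\mathbb E|V^{(r)}|^2$ uniformly in the discretization. The same lemma for (1.1) then gives (3.2) with $\varepsilon=C\varepsilon_h$.

For small $c_0$, Theorem 3.4 therefore applies with the exponent $p'$. This gives the likelihood bound, and the filter bound at positive integer times.

Let $t\in[n,n+1)$ be a grid time. Let $U',V'$ be the exact and numerical solution operators from $n$ to $t$, and put $Z=(U'\pi_n,1)$. Then $\pi(t)=U'\pi_n/Z$ and $\pi^h(t)=\mathcal N(V'\mathcal N(v_n)/Z)$. By (2.4),
$$1\wedge\|\pi^h(t)-\pi(t)\|\le4Z^{-2}\|U'\pi_n\|\big(\|V'(\mathcal N(v_n)-\pi_n)\|+\|(V'-U')\pi_n\|\big).$$
Condition on the past at time $n$ and on the component. Then $Z^{-1}$ has all moments bounded. By (2.2) and (3.4) with $q$ large, the conditional $p$th moment of the left-hand side is at most
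$$C\|\pi_n\|_{s+2}^{2p}\Big(\big(1\wedge\|\mathcal N(v_n)-\pi_n\|\big)+\varepsilon_h\Big)^p.$$
Here we also used that the left-hand side is at most one. Now (3.10), (3.3) with exponent $p'$, and Hölder's inequality finish the proof. $\square$

## 4. Two illustrations

In both examples $d=m=1$, $a=1$, $b=\gamma=0$ and $u_0=1$.

**The truncation is necessary.** Take $\beta(x)=1+2\cos2\pi x$ and a fine uniform grid, with $\Delta t$ as in Theorem 3.2. By translation symmetry and Lemma 2.4,
$$V(t_1)u_0=\lambda I(1)+I(\beta)W(t_1)$$
with $\lambda=1+O(c_0)$. The functions $I(1)$ and $I(\beta)$ are linearly independent and have the same positive integral. So the integral vanishes at $W(t_1)=-\lambda$, while the function does not.

Near that value, $\|\pi^h(t_1)\|$ is comparable to $|W(t_1)+\lambda|^{-1}$. Hence $\mathbb E_*\|\pi^h(t_1)-\pi(t_1)\|=\infty$ at every such resolution. For large $|W(t_1)|$, the nodal values also take both signs.

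**Accuracy and stability of the exact filter do not suffice.** This is an adaptation of Kifer's example [20]. Take $\beta=0$, so that $U$ is the heat operator and $\pi\equiv1$. Let $g=\cos2\pi x$, and let $E$ be a set of paths with small positive Wiener measure. Off $E$ put $V=U$. On $E$, let $V$ exchange $1$ and $g$ and vanish on their orthogonal complement.

Then $\mathbb E|V-U|^q\to0$ for every $q$ as $\mu(E)\to0$. However, $v_n$ is a multiple of $1$ or of $g$ according to the parity of $\#\{j\le n:\omega_j\in E\}$. Therefore
$$\lim_{n\to\infty}\mathbb E\big[1\wedge\|\mathcal N(v_n)-\pi_n\|\big]=\tfrac12,$$
however small $\mu(E)$ is. Thus the first condition in (3.2) cannot be omitted.
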